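\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost sure uniqueness of pathwise optimal controls beyond short horizons for a stochastic PDE model of cancer growth with non-resonant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pathwise optimal control problem of Esmaili, Eslahchi and Torres for a stochastic free boundary model of tumour growth. The model couples two parabolic equations for nutrient and drug with three hyperbolic equations for the cells. Their existence and uniqueness theorem needs a short time horizon. We show that an optimal control exists, among measurable controls with the given bounds, as long as the controlled states remain uniformly bounded. Our main result concerns uniqueness. We assume positivity and monotonicity conditions on the data and an explicit non-resonance condition on the noise. Then, for every horizon, there is almost surely at most one optimal control, and almost surely this holds for all but countably many horizons at once. No convexity or smallness is required. One scalar Brownian motion of arbitrarily small intensity, absent from the controlled equations, can suffice. Examples show that neither assumption can be omitted, that exceptional horizons occur, and that pathwise optimal controls need not be adapted.
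\end{abstract}

\section{Introduction}

A cancer therapy has to balance the destruction of tumour cells against the harm done by the treatment, and optimal control gives a way to express this balance. Zhao \cite{Zhao} studied a radially symmetric tumour made of proliferative, quiescent and dead cells, whose evolution depends on a diffusing nutrient and a diffusing drug. Optimal control of this model was treated in \cite{EE}. Esmaili, Eslahchi and Torres \cite{EET} added multiplicative noise to the equations and minimized a quadratic cost separately along each Brownian path. They called this problem SOCP. Their main theorem \cite[Theorem 4.5]{EET} states that SOCP has a unique optimal control for \emph{some} horizon $T>0$. The horizon has to be short, because uniqueness comes from a contraction argument for the optimality system. We know of no later result for this model which removes that restriction.

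For other tumour models, the results on an arbitrary horizon typically give existence and necessary conditions. See Orrieri, Rocca and Scarpa \cite{ORS} for a stochastic phase-field model, and \cite{CRS} for a recent deterministic one. Uniqueness is a different matter: Pighin \cite{Pighin} and Christof and Hafemeyer \cite{CH} showed that nonlinear problems with quadratic cost can have several minimizers. It can be recovered under special structure, as in \cite{ED} for sparse control of stable bilinear systems. For ordinary differential equations it can also be recovered by a generic choice of the cost and the initial point \cite{BN,BMN}. Pathwise control goes back to Davis and Burstein \cite{DB}, and maximum principles for it are proved in \cite{DFG,HZ}.

In this paper the cost, the constraints and the initial state are fixed, and uniqueness is produced by the finite-dimensional noise of the model. We use three known ideas. The first is that two minimizers of a random functional must almost surely have the same derivative with respect to the randomness. This principle is formulated by Cox \cite{Cox}; earlier almost sure uniqueness results include \cite{KP} for Gaussian processes and \cite{EKMS} for random Lagrangians. The second is the covering of singular points by Lipschitz graphs, as in \cite{AAC}. The third is that an identity holding along a Brownian path can be differentiated with respect to the value of the path. This underlies the lemma of Norris \cite{Norris} and its pathwise versions \cite{HM,HP,FS}.

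These ideas leave the main difficulty open. The derivative of the cost with respect to the path consists of finitely many functions of time, possibly only one, whereas the control depends on space and time. We prove that this derivative nevertheless determines the optimal control. Along suitable noise directions the Hamiltonian is a Laplace transform, in which the cost of the proliferative cells and the dynamics occupy different frequencies. This lets us read off first the proliferative cells, then the nutrient and the drug. The contributions are the following.
\begin{itemize}
\item Existence of an optimal control for every horizon below the time $T_*$ at which the controlled states cease to be uniformly bounded. We minimize over the $L^2$ closure of the admissible class of \cite{EET}, and prove that minimizers are continuous and satisfy the projection formulas.
\item Almost sure uniqueness for \emph{every} horizon, under a positivity and monotonicity condition (M) and a non-resonance condition (N).
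\item Under the same conditions, uniqueness for all but countably many horizons simultaneously, for almost every path.
\item Examples showing that (M), (N) and the countable exceptional set cannot be omitted.
\end{itemize}
Two assertions of \cite{EET} are not carried over, because they fail in general: global solvability of the model (Example \ref{ex:life}) and adaptedness of the optimal control (Example \ref{ex:adapt}). For this reason we prove the facts that we need about the state system.

\section{Preliminaries}

We collect here the linear estimates, and three lemmas used for uniqueness. The letter $C$ denotes a positive constant which may change from line to line.

\begin{defin}
Radial functions on the unit ball of $\R^3$ are regarded as functions of $\rho\in[0,1]$. We write $\dv f=\rho^{-2}\partial_\rho(\rho^2f)$ and $\Delta=\dv\partial_\rho$. The space $H=L^2((0,1),\rho^2d\rho)$ has scalar product $\ip\cdot\cdot$ and norm $\|\cdot\|_2$. We put $\partial_*=(1-\rho)\partial_\rho$, and denote by $\Lambda$ the algebra of locally Lipschitz functions on $[0,1)$ with
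\[
\|f\|_\Lambda=\|f\|_\infty+\|\partial_*f\|_\infty<\infty .
\]
\end{defin}

Let $A=D\Delta$, $D>0$, with Dirichlet conditions, and let $k(t)=-Ae^{tA}1$. Then $k\ge0$, $\int_0^\infty k\,dt=1$, and $k*g(\tau)=\int_0^\tau k(\tau-s)g(s)\,ds$ solves the heat equation with boundary value $g$. We define $e^{tA}\dv=-(\partial_\rho e^{tA})^*$. On bounded time intervals, the gradient of the Dirichlet heat kernel is bounded by $Ct^{-2}e^{-|x-x'|^2/(Ct)}$ \cite[Ch.~IV, \S16]{LSU}. Together with the maximum principle, this gives
\begin{equation}\label{heatinf}
\|e^{tA}f\|_\infty\le\|f\|_\infty,\qquad \|e^{tA}\dv f\|_\infty\le Ct^{-1/2}\|f\|_\infty .
\end{equation}
We say that an operator-valued kernel $\mathcal K$ has \emph{order} $\alpha\in(0,1)$ if $\|\mathcal K(t)\|+t\|\mathcal K'(t)\|\le Ct^{\alpha-1}e^{-t/C}$. The operator $A$ has the orthonormal eigenfunctions $\mathsf s_n=\sqrt2\sin(n\pi\rho)/\rho$ and eigenvalues $-Dn^2\pi^2$. Moreover $\|\mathsf s_n\|_\infty\le Cn$ and $\ip1{\mathsf s_n}=\sqrt2(-1)^{n+1}/(n\pi)$. Expansion in this basis shows that
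\begin{equation}\label{orders}
\begin{gathered}
e^{tA},\ \partial_\rho e^{tA},\ e^{tA}\dv:H\to H\ \text{ have order }\tfrac12,\\
k(t):\R\to H\ \text{ and }\ e^{tA}:H\to C[0,1]\ \text{ have order }\tfrac14,
\end{gathered}
\end{equation}
and that $\ip{k(t)}f=-D\,\partial_\rho(e^{tA}f)(1)$.

\begin{lem}\label{lem:holder}
Let $\mathcal K$ have order $\alpha$. If $f$ is bounded on $[0,T]$, then $\mathcal K*f\in C^\alpha$. If $f\in C^{\alpha'}$, $f(0)=0$ and $\alpha+\alpha'<1$, then $\mathcal K*f\in C^{\alpha+\alpha'}$.
\end{lem}

\begin{proof}
Extend $\mathcal K$ and $f$ by zero to negative times, and put $\alpha'=0$ in the first case. The increment of $\mathcal K*f$ on $[\tau,\tau+\epsilon]$ equals
\[
\int_{-\epsilon}^\infty\big(\mathcal K(t+\epsilon)-\mathcal K(t)\big)\big(f(\tau-t)-f(\tau)\big)\,dt .
\]
The range $|t|<\epsilon$ contributes at most $C\epsilon^{\alpha+\alpha'}$, and the rest at most $C\epsilon\int_\epsilon^\infty t^{\alpha+\alpha'-2}dt$.
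\end{proof}

Convolution with $Ct^{-1/2}$ is a contraction for the norm $\sup_\tau e^{-\mu\tau}|f(\tau)|$ when $\mu$ is large. We call the resulting fixed point and Gronwall arguments the \emph{Volterra argument}.

\begin{lem}\label{lem:par}
Let $X_0(|x|)$ be $C^2$ on the closed ball. Let $g$, $f$, $\beta$ and $\partial_\rho\beta$ be bounded and measurable, with $\beta(0,\tau)=0$. Then
\[
X(\tau)=e^{\tau A}X_0+k*g(\tau)+\int_0^\tau e^{(\tau-s)A}\big(\dv(\beta X)+f\big)\,ds
\]
has a unique bounded solution on $[0,T]$. It belongs to $C([0,T];H)$, and $\sup_\tau\|X(\tau)\|_\Lambda$ is bounded in terms of $T$, $D$ and the bounds on the data.
\end{lem}

\begin{proof}
Everything except the bound on $\partial_*X$ follows from \eqref{heatinf}, Lemma \ref{lem:holder} and the Volterra argument. Suppose first that $g$ is smooth and $g(0)=X_0(1)$. Then $X$ is the $W^{2,1}_6$ solution of the Dirichlet problem \cite[Ch.~IV, Theorem 9.1]{LSU}.

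We use the following consequence of the interior $W^{2,1}_6$ estimate, the Sobolev embedding and scaling \cite[Ch.~IV, \S10, and Ch.~II, Lemma 3.3]{LSU}. If $Y\in W^{2,1}_6$ solves $\partial_\tau Y-D\Delta Y-\vec\beta\cdot\nabla Y=\tilde f$ in $B_R(x_0)\times(\tau_0-R^2,\tau_0)$, with $R\le1$, then
\[
R|\nabla Y(x_0,\tau_0)|\le C(D,\|\vec\beta\|_\infty)\big(\|Y\|_\infty+R^2\|\tilde f\|_\infty\big).
\]
Take $Y=X-X_0$, extended by zero to $\tau<0$, and $R=1-|x_0|$. This bounds $\partial_*X$ without using $g'$. For general $g$, choose smooth $g_n$ as above converging boundedly and almost everywhere to $g$. The solutions converge in $C([0,T];H)$ by \eqref{orders} and the Volterra argument, so the bound persists.
\end{proof}

\begin{lem}\label{lem:tr}
Let $v=(1-\rho)\nu$, where $\nu$ and $\partial_\rho v$ are bounded and measurable on $[0,1]\times[0,T]$ and $v(0,\tau)=0$. Let $\xi_\tau$ be the flow of $v$, and put $m_\tau=(\xi_\tau/\rho)^2\partial_\rho\xi_\tau$.
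\begin{enumerate}
\item[(i)] A locally Lipschitz function $f$ on $[0,1)\times[0,T]$ solves $\partial_\tau f+v\partial_\rho f=g$ almost everywhere if and only if $f(\tau)\circ\xi_\tau=f(0)+\int_0^\tau g(s)\circ\xi_s\,ds$. This formula implies
$\|f(\tau)\|\le C(\|f(0)\|+\int_0^\tau\|g\|\,ds)$ in each of the norms of $H$, $L^\infty$ and $\Lambda$.
\item[(ii)] If $f(0)$ and $g$ are bounded in $\Lambda$, then $f(\tau)$ and $(\partial_*f(\tau))\circ\xi_\tau$ are Lipschitz in $\tau$ with values in $L^\infty$.
\item[(iii)] If $\Psi(\tau)\circ\xi_\tau$ is Lipschitz in $\tau$ with values in $H$, then $|\ip{\Psi(\tau)-\Psi(s)}\psi|\le C|\tau-s|\,\|\psi\|_\Lambda$ for all $\psi\in\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $(\rho,\tau)\mapsto(\xi_\tau(\rho),\tau)$ is bi-Lipschitz. The functions $\partial_\rho\xi_\tau$, $\xi_\tau/\rho$ and $(1-\xi_\tau)/(1-\rho)$ are the exponentials of the integrals of $\partial_\rho v$, $v/\rho$ and $-\nu$ along the flow. Hence they, and $m_\tau$, are Lipschitz in $\tau$ and bounded above and below by positive constants. The assertions now follow from the chain rule and the identities
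\[
\ip f\psi=\ip{m_\tau f\circ\xi_\tau}{\psi\circ\xi_\tau},\qquad
\partial_\tau(\psi\circ\xi_\tau)=(\nu\,\partial_*\psi)\circ\xi_\tau,
\]
\[
\partial_*(f\circ\xi_\tau)=\frac{(1-\rho)\,\partial_\rho\xi_\tau}{1-\xi_\tau}\,(\partial_*f)\circ\xi_\tau .\qedhere
\]
\end{proof}

Let $\Omega$ be the space of continuous paths $b:[0,\infty)\to\R^d$ with $b(0)=0$, with locally uniform convergence and Wiener measure $\PP$. Let $\Omega_0$ consist of the paths such that, for each rational $\tau>0$, every point of $\R^d$ is a limit point of $\sqrt n\,(b(\tau+1/n)-b(\tau))$. The terms of this sequence are standard Gaussian, so it visits a given ball infinitely often with positive probability. Blumenthal's zero-one law then gives $\PP(\Omega_0)=1$.

\begin{defin}
Let $E$ be a subspace of $\R^d$. A function $\Phi(\tau,y)$ on $(0,T)\times\R^d$ is \emph{$E$-regular} if it has two properties. First, $\zeta\mapsto\Phi(\tau,y+\zeta)$ is real analytic on $E$. Second, $\Phi$ and all its derivatives along $E$ are differentiable in $y$, and are locally $\frac12$-H\"older in $\tau$, locally uniformly in $y$.
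\end{defin}

The next lemma is a variant of the roughness arguments of \cite{HM,HP,FS}. It requires no adaptedness.

\begin{lem}\label{lem:rough}
Let $b\in\Omega_0$ and let $\Phi$ be $E$-regular. If $\Phi(\tau,b(\tau))=0$ for almost every $\tau$, then $\Phi(\tau,b(\tau)+\zeta)=0$ for all $\tau\in(0,T)$ and $\zeta\in E$.
\end{lem}

\begin{proof}
By continuity the hypothesis holds for every $\tau$. For rational $\tau$ and large $n$ we obtain
\[
|\Phi(\tau,b(\tau+\tfrac1n))-\Phi(\tau,b(\tau))|=|\Phi(\tau,b(\tau+\tfrac1n))-\Phi(\tau+\tfrac1n,b(\tau+\tfrac1n))|\le Cn^{-1/2}.
\]
Multiply by $\sqrt n$ and pass to subsequences. This gives $|\nabla_y\Phi(\tau,b(\tau))\cdot y|\le C$ for every $y\in\R^d$, so the gradient vanishes. By continuity, every first derivative of $\Phi$ along $E$ again satisfies the hypothesis. Induction and analyticity finish the proof.
\end{proof}

For a compact set $\Gamma\subset E$, let $\EE(\Gamma)$ be the linear span of the functions $P(\zeta)\int_\Gamma e^{\vartheta\cdot\zeta}\mu(d\vartheta)$ on $E$, where $P$ is a polynomial and $\mu$ a finite signed measure.

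\begin{lem}\label{lem:freq}
Let $\theta:[0,1]\to E$ be continuous and $f\in L^1(0,1)$. If $\zeta\mapsto\int_0^1f e^{\theta\cdot\zeta}d\rho$ belongs to $\EE(\Gamma)$, then $\int_{\theta^{-1}(L)}f\,d\rho=0$ for every compact set $L$ disjoint from $\Gamma$.
\end{lem}

\begin{proof}
Elements of $\EE(\Gamma)$ are Laplace transforms of distributions supported in $\Gamma$. The Laplace transform is injective on compactly supported distributions. Thus the image of $f\,d\rho$ under $\theta$ is supported in $\Gamma$.
\end{proof}

\begin{lem}\label{lem:corner}
Let $V:(0,\infty)\times\R\to[0,\infty]$. Call $(T,s)$ a corner if $V(T,s)<\infty$ and there are $\alpha_1<\alpha_2$ and $C$ such that, for $(T',t)$ near $(T,0)$,
\[
V(T',s+t)\le V(T,s)+C|T'-T|+\min(\alpha_1t,\alpha_2t)+o(|t|).
\]
For every $T$, only countably many $s$ give a corner. For almost every $s$, only countably many $T$ give a corner.
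\end{lem}

\begin{proof}
At a corner there are rationals $\alpha<\alpha'$ in $(\alpha_1,\alpha_2)$ and an integer $n$ such that
\[
V(T',s+t)\le V(T,s)+n|T'-T|+\min(\alpha t,\alpha't)\qquad\text{for } |t|,\ |T'-T|\le1/n .
\]
Take two corners $(T,s)$ and $(T',s')$ with the same $(\alpha,\alpha',n)$, lying in a square of side $1/n$. Adding their inequalities gives $(\alpha'-\alpha)|s'-s|\le2n|T'-T|$. So the corners lie on countably many graphs $s=f(T)$ of Lipschitz functions on compact intervals. This proves the first assertion. The second follows from Banach's formula $\int\#f^{-1}(s)\,ds=\int|f'|\,dT<\infty$.
\end{proof}

\section{Model}

We recall the controlled model of \cite{EET}, in the variables $(\rho,\tau)$ that fix the free boundary. The concentrations of nutrient and drug are $c$ and $w$. The densities of proliferative, quiescent and dead cells are $(n_3,n_4,n_5)=(p,q,a)$, and the radius of the tumour is $\eta$. With a $d$-dimensional Brownian motion $B$, the equations are
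\begin{equation}\label{model}
\begin{aligned}
dc&=(D_1\Delta c+\kappa\rho\,\partial_\rho c-\eta^2f_1+u_1)\,d\tau+c\,h^1\cdot dB,\\
dw&=(D_2\Delta w+\kappa\rho\,\partial_\rho w-\eta^2f_2+u_2)\,d\tau+w\,h^2\cdot dB,\\
dn_j&=\Big(-v\,\partial_\rho n_j-\gamma n_j+\eta^2\sum_{i=3}^5M_{ji}n_i\Big)d\tau+n_j\,h^j\cdot dB,\qquad j=3,4,5,\\
d\eta&=\kappa\eta\,d\tau+\eta\,r\cdot dB .
\end{aligned}
\end{equation}
The initial values are $(c_0,w_0,p_0,q_0,a_0,\eta_0)$, and the boundary conditions are $c(1,\tau)=g_1(\tau)+u_3(\tau)$ and $w(1,\tau)=g_2(\tau)+u_4(\tau)$. The boundary controls $u_3,u_4$ are called $\overline c,\overline w$ in \cite{EET}. The consumption terms are $f_1=K_1(c)p+K_2(c)q$ and $f_2=K_3(w)p+K_4(w)q$. Birth, death and transfer of cells are described by
\[
M=\begin{pmatrix}
(K_B-K_Q-K_A)(c)-G_1(w)&K_P(c)&0\\
K_Q(c)&-(K_P+K_D)(c)-G_2(w)&0\\
K_A(c)+G_1(w)&K_D(c)+G_2(w)&-K_R
\end{pmatrix}.
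\]
The velocity is determined by
\[
\gamma=\frac{\eta^2}{N}\big(K_B(c)p-K_Ra\big),\qquad \kappa=\int_0^1s^2\gamma\,ds,\qquad v=\frac1{\rho^2}\int_0^\rho s^2\gamma\,ds-\kappa\rho .
\]
The admissible set $\UU$ consists of the measurable $U=(u_1,u_2,u_3,u_4)$, defined for $\tau\ge0$, with $l_i^*\le u_i\le l_i^{**}$. Controls take values in the Hilbert space $\VV=H^2\times\R^2$, where $H^2$ means $H\times H$. The target control is $U_d=(r_1^*,\dots,r_4^*)$.

The following conditions are in force throughout. They ask for no more than is assumed in \cite{EET}.

\begin{assumption}\label{ass1}
\textbf{A.} The rate functions belong to $C^2(\R)$, $K_R$ is a constant, and $D_1,D_2,N,\eta_0>0$.

\textbf{B.} We have $p_0,q_0,a_0\in C^1[0,1]$, and $c_0(|x|),w_0(|x|)$ are $C^2$ on the closed ball.

\textbf{C.} The functions $g_1,g_2,r_i^*,l_i^*,l_i^{**}$ are $C^1$, and $l_i^*\le l_i^{**}$.

\textbf{D.} For $j=1,\dots,5$, $h^j\in C^2([0,1];\R^d)$ and $(h^j)'(0)=h^j(1)=0$.
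\end{assumption}

As in \cite{EET}, we remove the stochastic integrals by a change of variables of Doss--Sussmann type \cite{Doss,Suss}. Put $h^6=r$. For $Y\in(L^\infty)^5\times\R$ and $y\in\R^d$, let
\[
\varphi_j=h^j\cdot y,\qquad (c,w,p,q,a,\eta)=(e^{\varphi_j}Y_j)_{j=1}^6 .
\]
In this way $\gamma,\kappa,v,f_j$ and $M$ become functions of $(Y,y)$. We also define $\nu=v/(1-\rho)$ and
\begin{align*}
\beta_j&=2D_j\varphi_j'+\kappa\rho, && j=1,2,\\
F_j&=\big(D_j|\varphi_j'|^2-D_j\Delta\varphi_j+\kappa\rho\varphi_j'-3\kappa-\tfrac12|h^j|^2\big)Y_j-e^{-\varphi_j}\eta^2f_j, && j=1,2,\\
F_j&=-\big(v\varphi_j'+\gamma+\tfrac12|h^j|^2\big)Y_j+\eta^2\textstyle\sum_{i=3}^5M_{ji}e^{\varphi_i-\varphi_j}Y_i, && j=3,4,5,\\
F_6&=(\kappa-\tfrac12|r|^2)Y_6 .
\end{align*}
For a path $b$, these coefficients are evaluated at $(Y,y)=(X(\tau),b(\tau))$, where $X$ is the transformed state. It\^o's formula turns \eqref{model} into
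\begin{equation}\label{state}
\begin{aligned}
&X_j(\tau)=e^{\tau A_j}X_j(0)+k_j*(g_j+u_{j+2})\\
&\hspace{18mm}+\int_0^\tau e^{(\tau-s)A_j}\big(\dv(\beta_jX_j)+F_j+e^{-\varphi_j}u_j\big)ds, && j=1,2,\\
&\partial_\tau X_j+\nu\,\partial_*X_j=F_j, && j=3,4,5,\\
&X_6'=F_6,\qquad X(0)=(c_0,w_0,p_0,q_0,a_0,\eta_0).
\end{aligned}
\end{equation}
Here $A_j$ and $k_j$ correspond to $D=D_j$. System \eqref{state} defines the state for every path, whether or not the control is adapted. Let $\mathbf H$ be the product of five copies of $H$ and $\R$. A \emph{solution on $[0,T]$} is a function $X\in C([0,T];\mathbf H)$ satisfying \eqref{state}, with $X_1,\dots,X_5$ bounded in $\Lambda$ and $X_3,\dots,X_6$ Lipschitz in $\tau$ in the supremum norm.

From now on, $E$ is a fixed subspace of $\R^d$ orthogonal to $h^1(\rho)$ and $h^2(\rho)$ for all $\rho$, and $\Pi$ is the orthogonal projection on $E$. The choice $E=\{0\}$ is allowed until Assumption \ref{ass2}.

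\begin{lem}\label{lem:coef}
The linear map $\gamma\mapsto\nu$ is bounded on $H$ and from $L^\infty$ to $\Lambda$, and $\|\partial_\rho v\|_\infty\le C\|\gamma\|_\infty$. Let $\Xi$ be one of $F_j,\beta_j,\nu$, or a derivative of one of them along $E$. On bounded subsets of $(L^\infty)^5\times\R\times\R^d$ the following hold.
\begin{enumerate}
\item[(i)] $\Xi$ is $C^2$ with values in $L^\infty$, with bounded derivatives of order at most two.
\item[(ii)] $D_Y\Xi$ is uniformly bounded for the $L^2$ norms. In particular, $\Xi$ is Lipschitz for these norms.
\item[(iii)] If $\Xi$ comes from $\nu,F_3,F_4$ or $F_5$, then $\|\Xi\|_\Lambda\le C(1+\|Y\|_\Lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first sentence follows from Hardy's inequality and the formulas
\[
\nu=\frac{1+\rho+\rho^2}{\rho^2}\int_0^\rho s^2\gamma\,ds-\frac\rho{1-\rho}\int_\rho^1s^2\gamma\,ds,
\]
\[
\partial_\rho v=\gamma-\frac2{\rho^3}\int_0^\rho s^2\gamma\,ds-\kappa,\qquad \partial_*\nu=\partial_\rho v+\nu .
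\]
The coefficients are built from these linear maps, products, exponentials and the $C^2$ rates. Derivatives along $E$ do not fall on the rates, since $c$ and $w$ do not depend on $\Pi y$. So (i)--(iii) follow from the product and chain rules.
\end{proof}

When two problems are compared, we mark the second by a hat and write $\delta f=\hat f-f$.

\begin{thm}\label{thm:state}
For $U\in\UU$ and $b\in\Omega$, system \eqref{state} has at most one solution on $[0,T]$. Moreover:
\begin{enumerate}
\item[(i)] Given $T\ge0$, $b$ and $n$, there are $\epsilon_0,C>0$, independent of $U$, with the following property. Suppose that $(U,b)$ has a solution on $[0,T]$ with $\|X\|_\infty\le n$, and that $(\hat U,\hat b)\in\UU\times\Omega$ satisfies
\[
\epsilon:=\sup_{[0,T+1]}\big(\|\delta U\|_\infty+|\delta b|\big)\le\epsilon_0 .
\]
Then both pairs have solutions on $[0,T+\epsilon_0]$, bounded by $C$ in $\Lambda$, and $\|\delta X\|_\infty\le C\epsilon$.
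\item[(ii)] Let $T_i\to T>0$, $b_i\to b$, and $U_i\rightharpoonup U$ in $L^2(0,T+1;\VV)$. Suppose that $(U_i,b_i)$ has a solution $X^i$ on $[0,T_i]$ with $\|X^i\|_\infty\le n$. Then $(U,b)$ has a solution on $[0,T]$ with the same bound, and $X^i\to X$ in $C([0,T'];\mathbf H)$ for all $T'<T$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{defin}
The \emph{lifetime} $T_*(b)$ is the supremum of the $T$ such that all $U\in\UU$ have solutions on $[0,T]$ with a common bound in $L^\infty$.
\end{defin}

By Theorem \ref{thm:state}(i), $T_*>0$, the set $\{(T,b):T<T_*(b)\}$ is open, and the common bound is locally uniform on this set. The lifetime depends on the controlled model only, and not on the cost.

\section{Optimal control problem}

Let $\lambda_1,\lambda_2\ge0$. For a horizon $T$ and a path $b$, SOCP is the minimization over $\UU$ of
\[
J_T(U,b)=\int_0^T\Big(\lambda_1\|p\|_2^2+\lambda_2\|q\|_2^2+\|U-U_d\|_\VV^2\Big)d\tau .
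\]
We put $J_T(U,b)=\infty$ if there is no solution on $[0,T]$, and $V(T,b)=\inf_{\UU}J_T(\cdot,b)$. A control is \emph{optimal} if $J_T(U,b)=V(T,b)<\infty$. Controls that agree almost everywhere up to time $T$ are identified.

\begin{lem}\label{lem:compact}
Let $(T_i,b_i)\to(T,b)$ with $0<T<T_*(b)$, and let $J_{T_i}(U_i,b_i)-V(T_i,b_i)\to0$. Then a subsequence of $U_i$ converges strongly in $L^2(0,T;\VV)$ to an optimal control for $(T,b)$.
\end{lem}

\begin{proof}
Pass to a subsequence with a weak limit $U\in\UU$. The states are uniformly bounded for large $i$, so the terms in $p$ and $q$ converge by Theorem \ref{thm:state}(ii). For every $\hat U\in\UU$,
\[
J_T(U,b)\le\liminf J_{T_i}(U_i,b_i)\le\limsup J_{T_i}(U_i,b_i)\le\lim J_{T_i}(\hat U,b_i)=J_T(\hat U,b).
\]
Thus $U$ is optimal. The choice $\hat U=U$ shows that the norms of $U_i-U_d$ converge to that of $U-U_d$, which gives strong convergence.
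\end{proof}

\subsection{Adjoint equations}

Fix $(U,b)$ with a solution $X$ on $[0,T]$, and let $\xi_\tau,m_\tau$ be associated with its velocity as in Lemma \ref{lem:tr}. Put $\ell(Y,y)=\frac12(\lambda_1\|p\|_2^2+\lambda_2\|q\|_2^2)$. For an adjoint state $Z=(Z_1,\dots,Z_6)$, let $\Theta=\sum_{j=3}^5Z_j\partial_*X_j$ and define the Hamiltonian
\begin{equation}\label{ham}
\HH(\tau,Y,y)=\ell+\sum_{j=1}^6\ip{Z_j(\tau)}{F_j}-\sum_{j=1}^2\ip{\partial_\rho Z_j(\tau)}{\beta_jY_j}-\ip{\Theta(\tau)}{\nu}.
\end{equation}
Here $\ell,F_j,\beta_j,\nu$ are evaluated at $(Y,y)$, and the bracket for $j=6$ is a product of real numbers. Let $S(\tau)\in\mathbf H$ be the gradient of $\HH(\tau,\cdot,b(\tau))$ at $X(\tau)$. The adjoint equations are
\begin{equation}\label{adj}
\begin{aligned}
Z_j(\tau)&=\int_\tau^Te^{(s-\tau)A_j}S_j(s)\,ds, && j=1,2,\\
m_\tau Z_j(\tau)\circ\xi_\tau&=\int_\tau^Tm_sS_j(s)\circ\xi_s\,ds, && j=3,4,5,\\
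Z_6(\tau)&=\int_\tau^TS_6(s)\,ds .
\end{aligned}
\end{equation}
We write $z_c=e^{-h^1\cdot b}Z_1$ and $z_w=e^{-h^2\cdot b}Z_2$. By Assumption \ref{ass1}.D, their $\rho$-derivatives at $\rho=1$ equal those of $Z_1$ and $Z_2$.

\begin{thm}\label{thm:adj}
System \eqref{adj} has a unique solution for which $\|Z\|_2+\|\partial_\rho Z_1\|_2+\|\partial_\rho Z_2\|_2$ is bounded. For $j=1,2$,
\[
Z_j,\ \partial_\rho Z_j\in C^{1/2}([0,T];H),\qquad Z_j\in C([0,1]\times[0,T]),\qquad \partial_\rho Z_j(1,\cdot)\in C^{1/4}[0,T].
\]
The function $Z_6$ is Lipschitz, and $Z_3,Z_4,Z_5,\Theta$ satisfy the hypothesis of Lemma \ref{lem:tr}(iii).
\end{thm}

\begin{proof}
By Lemma \ref{lem:coef}(ii) and the boundedness of $\partial_*X$, the gradient $S$ exists, is affine in $Z$, and satisfies
\[
\|S\|_2\le C\big(1+\|Z\|_2+\|\partial_\rho Z_1\|_2+\|\partial_\rho Z_2\|_2\big).
\]
The Volterra argument gives a unique solution, and $S$ is then bounded in $\mathbf H$. For $j=1,2$ we have
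\begin{equation}\label{flux}
D_j\partial_\rho Z_j(1,\tau)=-\int_\tau^T\ip{k_j(s-\tau)}{S_j(s)}\,ds .
\end{equation}
The regularity of $Z_1,Z_2$ follows from \eqref{orders} and Lemma \ref{lem:holder}, with time reversed. That of $Z_3,\dots,Z_6$ is read from \eqref{adj}. For $\Theta$ we use in addition Lemma \ref{lem:tr}(ii).
\end{proof}

The next theorem differentiates the cost with respect to the control and the path.

\begin{thm}\label{thm:var}
Let $\hat U\in\UU$, let $\delta b$ take values in $E$, and let $\epsilon$ be as in Theorem \ref{thm:state}(i). Put $\mathbf z=\big(z_c,z_w,-D_1\partial_\rho z_c(1,\cdot),-D_2\partial_\rho z_w(1,\cdot)\big)$. As $\epsilon\to0$,
\[
J_T(\hat U,\hat b)-J_T(U,b)=2\int_0^T\Big((U-U_d+\mathbf z,\delta U)_\VV+\nabla_y\HH(\tau,X(\tau),b(\tau))\cdot\delta b\Big)d\tau+o(\epsilon).
\]
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

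\subsection{Existence and uniqueness of stochastic optimal control}

We first obtain the formulas of \cite[Theorem 4.4]{EET} on any horizon, together with the time regularity needed below. Let $\mathcal F_i(x)=\max(l_i^*,\min(l_i^{**},x))$.

\begin{thm}[Necessary conditions]\label{thm:nec}
Let $T>0$ and $b\in\Omega$. Every optimal control satisfies
\begin{equation}\label{proj}
\begin{aligned}
u_1&=\mathcal F_1(r_1^*-z_c), & u_3&=\mathcal F_3\big(r_3^*+D_1\partial_\rho z_c(1,\cdot)\big),\\
u_2&=\mathcal F_2(r_2^*-z_w), & u_4&=\mathcal F_4\big(r_4^*+D_2\partial_\rho z_w(1,\cdot)\big).
\end{aligned}
\end{equation}
In particular $u_1,u_2$ are continuous and $u_3,u_4\in C^{1/4}[0,T]$. The optimal state belongs to $C^{1/2}_{\rm loc}((0,T];\mathbf H)$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:var} to $U+t(\hat U-U)$ and let $t\downarrow0$. We get $\int_0^T(U-U_d+\mathbf z,\hat U-U)_\VV\,d\tau\ge0$ for all $\hat U\in\UU$, which is \eqref{proj}. Theorem \ref{thm:adj} gives the regularity of the controls.

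It remains to consider $X_j$ for $j=1,2$. The last integral in its equation in \eqref{state} is $\frac12$-H\"older by Lemma \ref{lem:holder}. The function $g=g_j+u_{j+2}$ is $\frac14$-H\"older and $k_j$ has order $\frac14$, so $k_j*(g-g(0))$ is $\frac12$-H\"older as well. The remaining terms, $e^{\tau A_j}X_j(0)$ and $g(0)(1-e^{\tau A_j}1)$, are smooth for $\tau>0$.
\end{proof}

To state the conditions for uniqueness, put $\theta_j=\Pi h^j$ for $j=3,4,5$, put $\theta_6=\Pi r$, and define the compact sets
\[
\Gamma=\theta_3([0,1])\cup\theta_5([0,1]),\qquad
\Sigma=\bigcup_{j=3}^5\theta_j([0,1])\ \cup\bigcup_{i,j=3}^5(\theta_i-\theta_j)([0,1]).
\]

\begin{assumption}\label{ass2}
\textbf{(M)} We have $\lambda_1>0$, and $p_0,q_0>0$ on $[0,1]$. There are closed intervals $I_c,I_w$, possibly equal to $\R$, which contain the values of $c$ and $w$ for all solutions, and
\[
K_P\ge0,\quad K_Q\ge0,\quad K_P'\ne0\ \text{ on }I_c,\qquad G_1'\ne0\ \text{ on }I_w .
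\]

\textbf{(N)} The subspace $E$ can be chosen so that, for almost every $\rho\in(0,1)$,
\begin{align}
&\theta_3^{-1}(\theta_3(\rho))=\{\rho\},\qquad \theta_3(\rho)\notin\theta_4([0,1]),\qquad 2\theta_3(\rho)\notin2\theta_6+\Sigma,\label{N1}\\
&\theta_4(\rho)-\theta_3(\rho)\notin\Gamma .\label{N2}
\end{align}
\end{assumption}

\begin{remark}\label{rem:N}
With the signs $K_P'>0$ and $G_1'>0$, condition (M) says that more nutrient reactivates more quiescent cells and more drug kills more proliferative cells. Condition (N) is unchanged when all noise coefficients are multiplied by the same $\sigma\neq0$. It holds in each of the following cases.

(a) There is one Brownian motion, $h^3=\sigma(1-\rho^2)$, $r=2\sigma$, and the other $h^j$ vanish. Here $E=\R$, $\Gamma=\sigma[0,1]$, $\Sigma=\sigma[-1,1]$, and $2\theta_3-2\theta_6$ lies in $\sigma[-4,-2]$.

(b) Each of the six equations is driven by its own independent Brownian motion, $r\ne0$, and the profile of $h^3$ is strictly monotone. Take for $E$ the plane of the two motions that drive $p$ and $\eta$.

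(c) The noise is arbitrary, and the equation for $p$ contains the additional term
\[
\sigma p\,\big((1-\rho^2)\,dB'+(1-\rho^2)^2\,dB''\big)
\]
with two further independent Brownian motions. Take for $E$ their plane, and note that $2(s,s^2)\ne\pm(t,t^2)$ for $s>0$, $t\ge0$.
\end{remark}

The following deterministic statement is the central step. It says that the response of the cost to the noise identifies the optimal control.

\begin{thm}\label{thm:ident}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $T>0$ and $b\in\Omega_0$. If two optimal controls $U,\hat U$ satisfy
\begin{equation}\label{same}
\Pi\nabla_y\HH(\tau,X(\tau),b(\tau))=\Pi\nabla_y\hat\HH(\tau,\hat X(\tau),b(\tau))\quad\text{for almost every }\tau\in(0,T),
\end{equation}
then $U=\hat U$.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

We can now prove the main result.

\begin{thm}[Existence and uniqueness]\label{thm:main}
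Let Assumption \ref{ass1} hold.
\begin{enumerate}
\item[(i)] For every path $b$ and every $0<T<T_*(b)$, SOCP has an optimal control.
\end{enumerate}
Let Assumption \ref{ass2} hold as well.
\begin{enumerate}
\item[(ii)] For every $T>0$, SOCP has almost surely at most one optimal control.
\item[(iii)] Almost surely, the set of $T>0$ for which SOCP has more than one optimal control is at most countable.
\end{enumerate}
Thus, under both assumptions, for almost every $b$ and all but countably many $T<T_*(b)$ there is exactly one optimal control. It is continuous and satisfies \eqref{proj}.
\end{thm}

\begin{proof}
Part (i) follows from Lemma \ref{lem:compact}, applied to a minimizing sequence.

Give $\UU$ the $L^2_{\rm loc}$ topology, for which it is a Polish space. By Theorem \ref{thm:state}(ii), the set of $(T,U,b)$ having a solution bounded by $n$ is closed, and $J$ is continuous on it. Hence $J$ is Borel. By Theorem \ref{thm:state}(i), $J$ is upper semicontinuous in $(T,b)$ for each $U$. Hence $V$ is upper semicontinuous, and so Borel.

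Choose a countable set $\mathcal D\subset C_c^\infty((0,\infty);E)$ which is dense in $L^1((0,\infty);E)$, and fix $\psi\in\mathcal D$. By Theorem \ref{thm:var}, the derivative
\begin{equation}\label{dpsi}
\frac d{ds}J_T(U,b+s\psi)\Big|_{s=0}=2\int_0^T\nabla_y\HH(\tau,X(\tau),b(\tau))\cdot\psi(\tau)\,d\tau
\end{equation}
exists on $\{J<\infty\}$. It is Borel there, being a limit of difference quotients. Let $\mathcal B_\psi$ be the set of $(T,b)$ for which two optimal controls give different values of \eqref{dpsi}. This set is analytic, as a projection of a Borel set. The theorem of Mazurkiewicz and Sierpi\'nski \cite[\S29]{Kechris} states that, for an analytic set in a product of Polish spaces, the points with an uncountable section form an analytic set. Therefore
\[
\mathcal N_{\psi,T}=\{b:(T,b)\in\mathcal B_\psi\},\qquad
\mathcal N_\psi=\{b:(T,b)\in\mathcal B_\psi\text{ for uncountably many }T\}
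\]
are analytic, and in particular universally measurable.

Fix $b$ and suppose that $(T,b+s\psi)\in\mathcal B_\psi$. Use its two optimal controls as competitors at $(T',b+(s+t)\psi)$. By Theorem \ref{thm:state}(i), their states exist and are uniformly bounded for $(T',t)$ near $(T,0)$. Changing $T$ to $T'$ therefore changes their costs by at most $C|T'-T|$. As their derivatives in $t$ differ, $(T,s)$ is a corner of $(T,s)\mapsto V(T,b+s\psi)$.

Let $\mathcal N$ be either $\mathcal N_{\psi,T}$ or $\mathcal N_\psi$. Lemma \ref{lem:corner} shows that $\{s:b+s\psi\in\mathcal N\}$ is Lebesgue null for every $b$. By Fubini's theorem, $\PP(\mathcal N-s\psi)=0$ for some $s$. Translation by $s\psi$ preserves null sets by the Cameron--Martin theorem, so $\PP(\mathcal N)=0$.

Finally, let $b\in\Omega_0$ and $(T,b)\notin\bigcup_{\psi\in\mathcal D}\mathcal B_\psi$. The two sides of \eqref{same} are bounded in $\tau$, so the density of $\mathcal D$ implies \eqref{same} for any two optimal controls. They coincide by Theorem \ref{thm:ident}. This proves (ii) and (iii).
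\end{proof}

\begin{cor}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and fix $T>0$.
\begin{enumerate}
\item[(i)] For almost every $b$ with $T<T_*(b)$, the following holds. If $b_i\to b$ and $J_T(U_i,b_i)-V(T,b_i)\to0$, then $U_i$ converges in $L^2(0,T;\VV)$ to the optimal control for $b$.
\item[(ii)] Let $T$ be smaller than the lifetime of the model without noise. Multiply all noise coefficients by $\sigma\in(0,1]$, and suppose that (M) holds for each $\sigma$. Then SOCP has exactly one optimal control with probability at least $1-Ce^{-1/(C\sigma^2)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Lemma \ref{lem:compact} and uniqueness. In (ii), the state system is \eqref{state} with the path $\sigma b$ and with the terms $\frac12|h^j|^2$ multiplied by $\sigma^2$. The coefficients are Lipschitz in this extra parameter, so the proof of Theorem \ref{thm:state}(i) applies to the comparison with $\sigma=0$. It gives $T<T_*$ whenever $\sigma^2+\sigma\max_{[0,T+1]}|b|\le\epsilon_0$. The Gaussian tail bound for the maximum and Theorem \ref{thm:main} complete the proof.
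\end{proof}

\begin{remark}
In \cite{EET} the controls are continuous, and the boundary controls lie in $W^{1,p}$ and vanish, with their bounds, at $\tau=0$. That class is $L^2$-dense in $\UU$, as one sees by applying $\mathcal F_i$ to smooth approximations. For $T<T_*$, a minimizer in that class is therefore optimal in $\UU$, and our uniqueness statements apply to it. For the minimizer of Theorem \ref{thm:main}(i) we prove that the boundary controls are in $C^{1/4}$; we do not claim that they are in $W^{1,p}$.
\end{remark}

\section{Examples}

The examples below explain the restrictions in Theorem \ref{thm:main}. All of them satisfy the hypotheses of \cite{EET}.

\begin{example}[Finite lifetime]\label{ex:life}
Let $K_B\equiv1$, $N=p_0=1$ and $q_0=a_0=0$, and let the other rates and the noise vanish. For every control, $p\equiv1$ and $\eta'=\eta^3/3$. No solution reaches $\tau=3/(2\eta_0^2)$. So the global solvability asserted in \cite[Theorem 3.1]{EET} does not hold in that generality, and an existence theorem needs some condition on the lifetime.
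\end{example}

\begin{example}[Several optimal controls]\label{ex:two}
Take the noise of Remark \ref{rem:N}(a) with a fixed $\sigma\ge0$. Let
\[
K_P(c)=c,\qquad G_1(w)=G(w)+\varepsilon w,
\]
where $G$ and $\varepsilon>0$ are chosen below, and let all other rates vanish. Take $c_0=w_0=g_1=g_2=a_0=0$, $p_0=q_0=\eta_0=1$, $N=2$, $U_d=0$ and $\lambda_2=0$. The constraints are $u_1=u_3=u_4=0$ and $0\le u\le1$, where $u=u_2$. Then $c=\gamma=0$, the radius does not depend on $u$, $T_*=\infty$, and
\[
w=\int_0^\tau e^{(\tau-s)A_2}u\,ds,\qquad p=\exp\Big(h^3b-\tfrac12(h^3)^2\tau-\int_0^\tau\eta^2G_1(w)\,ds\Big).
\]
Let $2w_*$ be the maximum of $w$ on $[0,1]^2$ for $u\equiv1$. Choose $G$ smooth and nondecreasing, zero on $(-\infty,w_*]$ and positive elsewhere. Then (M) holds with $I_c=I_w=[0,\infty)$.

Write $|u|_T$ for the norm of $L^2(0,T;H)$. By \eqref{heatinf} and \eqref{orders}, $w\le t+Ct^{-1/4}|u|_T$ on $[0,T]$ for every $t>0$. So there is $\varrho>0$ such that $|u|_T\le\varrho$ implies $w\le w_*$ on $[0,T]$. Fix $R>0$ and consider paths with $\max_{[0,1]}|b|\le R$. There are $C_R,c_R>0$, independent of $\lambda_1$ and $\varepsilon$, such that
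\begin{align*}
J_T(u)&\ge J_T(0)+|u|_T^2-C_R\lambda_1\varepsilon\qquad\text{if }T\le1\text{ and }|u|_T\le\varrho,\\
J_1(1)&\le J_1(0)+\tfrac13-c_R\lambda_1 .
\end{align*}
Take $\lambda_1=2/c_R$, and then $\varepsilon$ with $C_R\lambda_1\varepsilon<\min(1,\varrho^2)$. For $T\le1$, no optimal control has $|u|_T=\varrho$. For $T=1$ all optimal controls have $|u|_T>\varrho$, while for small $T$ all controls have $|u|_T<\varrho$.

Consider the set of $T\in(0,1]$ having an optimal control with $|u|_T\le\varrho$, and the corresponding set for $|u|_T\ge\varrho$. These sets are nonempty and cover $(0,1]$, and they are relatively closed by Lemma \ref{lem:compact}. Hence they intersect, and at a common point there are two optimal controls. We draw three conclusions.
\begin{itemize}
\item For $\sigma=0$ this horizon does not depend on the path. So Theorem \ref{thm:main}(ii) is false without (N).
\item For $\sigma>0$ all our assumptions hold, and the exceptional set in Theorem \ref{thm:main}(iii) is nonempty with positive probability.
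\item Keep $\sigma>0$, but take $G_1(w)=G(|w|)$ and $-1\le u\le1$. Then $J_1(-u)=J_1(u)$, and $u=0$ is not optimal for the paths above. So Theorem \ref{thm:main}(ii) is false without (M).
\end{itemize}
\end{example}

\begin{example}[Optimal controls anticipate the noise]\label{ex:adapt}
Take the original data of Example \ref{ex:two} with $\sigma>0$, and any fixed $T>0$. From \eqref{adj} we find $Z_5=0$, $X_3Z_3=\lambda_1\int_\tau^Tp^2ds$, and
\[
S_2=-\lambda_1\eta^2G_1'(w)\int_\tau^Tp^2\,ds,\qquad u=\min(1,-Z_2).
\]
The function $S_2$ is continuous, and $\partial_\tau u+D_2\Delta u=S_2$ in distributions on the open set $\{u<1\}$. Since $u(\cdot,T)=0$, there is $\tau_0\in(0,T)$ for which $\Omega_1=\{u(\frac12,\tau_0)<1\}$ has positive probability.

Suppose that $u$ is adapted. Testing the equation with mollifiers supported in $\{\tau<\tau_0\}$ shows that, on $\Omega_1$, the value $S_2(\frac12,\tau_0)$ is determined by the path up to time $\tau_0$. As $G_1'>0$, the same is true of
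\[
I=p(\tfrac12,\tau_0)^{-2}\int_{\tau_0}^Tp(\tfrac12,s)^2\,ds .
\]
However, $0<I\le I':=\int_{\tau_0}^T\exp\big(2h^3(\frac12)(b(s)-b(\tau_0))\big)ds$. For small $t>0$, the events $\Omega_1\cap\{I>t\}$ and $\{I'<t\}$ are then disjoint, independent and of positive probability, which is impossible. So the adaptedness assertion of \cite[Theorem 4.5]{EET} fails here for every deterministic horizon.
\end{example}

\section{Conclusions}

We have replaced the short horizon of \cite{EET} by the lifetime of the controlled model in the existence statement. Under conditions (M) and (N), we have removed it entirely from the almost sure uniqueness statement. The noise is what produces uniqueness: the deterministic problem of Example \ref{ex:two} has two optimal therapies, and a non-resonant perturbation of any positive intensity leaves almost surely one. Our argument needs noise directions that do not act on the nutrient and drug equations, and it does not decide uniqueness when there are none. Existence for $T\ge T_*$, and minimization of the expected cost over adapted controls, are also not treated here.

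\subsection*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

This appendix contains the three postponed proofs.

\begin{proof}[Proof of Theorem \ref{thm:state}]
Fix $L>0$ and a smooth compactly supported function $\chi$ with $\chi(s)=s$ for $|s|\le L$. The \emph{truncated system} is \eqref{state} with $F_j,\beta_j,\nu$ evaluated at $(\chi(X),b)$, where $\chi$ acts on each component. We work on $[0,T+1]$. The constants depend on $L$, $T$ and a bound for the paths, but not on the controls.

\emph{Difference estimates.} Two solutions of the truncated system satisfy
\begin{align}
&\partial_\tau\delta X_j+v\,\partial_\rho\delta X_j=\delta F_j-\delta\nu\,\partial_*\hat X_j, && j=3,4,5,\label{A1}\\
&\delta X_j=W_j+\int_0^\tau e^{(\tau-s)A_j}\big(\dv\delta(\beta_jX_j)+\delta F_j+\hat u_j\,\delta e^{-\varphi_j}\big)ds, && j=1,2,\label{A2}
\end{align}
where
\[
W_j=k_j*\delta u_{j+2}+\int_0^\tau e^{(\tau-s)A_j}e^{-\varphi_j}\delta u_j\,ds .
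\]
Let $\|\cdot\|$ be either the $L^\infty$ norm or the $L^2$ norm. By \eqref{heatinf}, \eqref{orders} and Lemmas \ref{lem:tr} and \ref{lem:coef},
\[
\|\delta X(\tau)\|\le C\big(\|W(\tau)\|+\sup|\delta b|\big)+C\int_0^\tau(\tau-s)^{-1/2}\|\delta X(s)\|\,ds .
\]
The Volterra argument yields
\begin{equation}\label{A3}
\sup_\tau\|\delta X\|\le C\big(\sup_\tau\|W\|+\sup_\tau|\delta b|\big).
\end{equation}
This proves uniqueness for the truncated system on any initial interval. Taking $L$ large gives uniqueness for \eqref{state}.

\emph{Existence for the truncated system.} Start with $X^{(0)}\equiv X(0)$. Define $X^{(i+1)}$ by solving the linear equations with $F_j,\beta_j,\nu$ frozen at $\chi(X^{(i)})$. Lemmas \ref{lem:par}, \ref{lem:tr} and \ref{lem:coef}(iii) give
\[
\|X^{(i+1)}(\tau)\|_\Lambda\le C+C\int_0^\tau\|X^{(i)}(s)\|_\Lambda\,ds,
\]
so all iterates are bounded by $Ce^{C\tau}$ in $\Lambda$. The computation leading to \eqref{A3} now shows that $d_i=\|X^{(i+1)}-X^{(i)}\|_\infty$ satisfies
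\[
d_{i+1}(\tau)\le C\int_0^\tau(\tau-s)^{-1/2}\big(d_{i+1}(s)+d_i(s)\big)\,ds .
\]
By the Volterra argument the iterates converge uniformly. The bounds in $\Lambda$ and the Lipschitz bounds in time persist, and $\partial_*X^{(i)}$ converges weakly-$*$. Hence the limit is a solution, and the constant in \eqref{A3} is uniform in the controls.

\emph{Proof of (i).} Let $n'$ bound $|g_j+u_{j+2}|$ on $[0,T+1]$ for all admissible controls, and take $L=n+n'+1$. The truncated solution for $(U,b)$ equals $X$ on $[0,T]$. Restart its integral equations at time $T$. By \eqref{heatinf}, each component is bounded by $n+n'+C\sqrt{\tau-T}$ for $\tau\ge T$. Also $\|W\|_\infty\le C\epsilon$, so \eqref{A3} gives $\|\delta X\|_\infty\le C\epsilon$. For small $\epsilon_0$, both truncated solutions are therefore bounded by $L$ on $[0,T+\epsilon_0]$, and they solve \eqref{state} there.

\emph{Proof of (ii).} Take $L=n$, and compare the truncated solutions for $(U,b)$ and $(U_i,b_i)$. In $W_j(\tau)$, the part of the integrals with $\tau-s<t$ has norm at most $Ct^{1/4}$ in $H$. The remaining part is a compact linear operator applied to $U_i-U$, since it maps boundedly into the domain of $A_j$. Thus $W_j(\tau)\to0$ in $H$ for each $\tau$. The convergence is uniform by Lemma \ref{lem:holder}. By \eqref{A3}, the truncated solutions converge in $C([0,T+1];\mathbf H)$. The limit is bounded by $n$ on $[0,T]$, so it solves \eqref{state} there.
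\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
By Theorem \ref{thm:state}(i) and Lemma \ref{lem:coef},
\begin{equation}\label{A4}
\|\delta X\|_\infty+\|\delta\nu\|_\Lambda\le C\epsilon,\qquad \|\partial_*\delta X_j\|_\infty\le C .
\end{equation}
Since $\delta b$ takes values in $E$, we have $\delta\varphi_1=\delta\varphi_2=0$. Pair \eqref{A2} with $S_j$, and use Fubini's theorem, \eqref{adj} and \eqref{flux}. For $j=1,2$ this gives
\[
\int_0^T\!\ip{S_j}{\delta X_j}d\tau=\int_0^T\!\Big(\ip{Z_j}{\delta F_j+e^{-\varphi_j}\delta u_j}-\ip{\partial_\rho Z_j}{\delta(\beta_jX_j)}-D_j\partial_\rho Z_j(1,\tau)\,\delta u_{j+2}\Big)d\tau .
\]
For $j=3,4,5$, integrate \eqref{A1} along $\xi$ and argue in the same way:
\[
\int_0^T\ip{S_j}{\delta X_j}\,d\tau=\int_0^T\ip{Z_j}{\delta F_j-\delta\nu\,\partial_*X_j}\,d\tau-Q_j,\qquad Q_j=\int_0^T\ip{Z_j\,\delta\nu}{\partial_*\delta X_j}\,d\tau .
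\]
Also $\int_0^TS_6\,\delta X_6\,d\tau=\int_0^TZ_6\,\delta F_6\,d\tau$. By \eqref{ham}, the sum of these six identities is
\[
\int_0^T\ip S{\delta X}\,d\tau=\int_0^T\Big(\HH(\tau,\hat X,\hat b)-\HH(\tau,X,b)-\delta\ell+(\mathbf z,\delta U)_\VV\Big)d\tau-\sum_{j=3}^5Q_j .
\]
By Lemma \ref{lem:coef}(i), the difference of the Hamiltonians equals $\ip S{\delta X}+\nabla_y\HH\cdot\delta b+O(\epsilon^2)$, uniformly in $\tau$. Therefore
\[
\int_0^T\delta\ell\,d\tau=\int_0^T\big(\nabla_y\HH\cdot\delta b+(\mathbf z,\delta U)_\VV\big)\,d\tau-\sum_{j=3}^5Q_j+O(\epsilon^2).
\]
To estimate $Q_j$, replace $Z_j$ by some $\tilde Z\in C_c^\infty((0,1)\times(0,T))$. By \eqref{A4}, the error is at most $C\epsilon\|Z_j-\tilde Z\|_{L^2(0,T;H)}$. After an integration by parts in $\rho$, \eqref{A4} bounds the new integral by $C(\tilde Z)\epsilon^2$. By density, $Q_j=o(\epsilon)$. Adding the expansion of the quadratic control cost proves the theorem.
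\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Along a characteristic, $(X_3,X_4)$ solves a linear system with bounded coefficients. Its off-diagonal coefficients are nonnegative by (M). Hence $p$ and $q$ are bounded below by a positive constant on $[0,1)\times[0,T]$. The same holds for $\eta$, and for the second solution. Let $O\subset(0,1)$ be a Borel set of full measure on which \eqref{N1} and \eqref{N2} hold.

\emph{Step 1: dependence on the directions of $E$.} Fix $(Y,y)$ and replace $y$ by $y+\zeta$, where $\zeta\in E$. Then $c$ and $w$, and so all the rates, are unchanged. The quantities $p,q,a,\eta$ are multiplied by $e^{\theta_3\cdot\zeta},\dots,e^{\theta_6\cdot\zeta}$, respectively. In particular
\[
\gamma(Y,y+\zeta)=\frac{\eta^2}N\Big(K_B(c)\,p\,e^{(2\theta_6+\theta_3)\cdot\zeta}-K_R\,a\,e^{(2\theta_6+\theta_5)\cdot\zeta}\Big).
\]
Thus, for every $\psi\in H$, the function $\zeta\mapsto\ip\psi{\gamma(Y,y+\zeta)}$ belongs to $\EE(2\theta_6+\Gamma)$. The same holds for $\kappa$, $v$ and $\nu$, because they are images of $\gamma$ under fixed bounded operators on $H$. It also holds for $v\varphi_j'$, because $\varphi_j'$ is affine in $\zeta$.

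The remaining terms of $F_j$ and $\beta_j$ are of three kinds. The consumption terms acquire a factor $e^{(2\theta_6+\theta_i)\cdot\zeta}$ with $i=3$ or $4$. The terms with $M_{ji}$ acquire a factor $e^{(2\theta_6+\theta_i-\theta_j)\cdot\zeta}$. All others are independent of $\zeta$. Consequently
\begin{equation}\label{A5}
\HH(\tau,Y,y+\zeta)-\frac{\lambda_1}2\int_0^1\rho^2p^2e^{2\theta_3\cdot\zeta}\,d\rho\ \in\ \EE(\Sigma'),\qquad \Sigma'=2\theta_4([0,1])\cup(2\theta_6+\Sigma).
\end{equation}
Since $\theta_4(1)=0$, the space $\EE(\Sigma')$ contains the constants.

\emph{Step 2: regularity in time.} Let $\psi\in C^1[0,1]$. We claim that
\[
\Phi_1(\tau,y)=\HH(\tau,X(\tau),y),\qquad \Phi_2(\tau,y)=\ip\psi{F_3(X(\tau),y)-\nu(X(\tau),y)\,\partial_*X_3(\tau)}
\]
are $E$-regular. Analyticity follows from Step 1, and differentiability in $y$ from Lemma \ref{lem:coef}(i).

For the H\"older bound, let $\HH'$ be a derivative of $\HH$ along $E$, of any order. Let $s,\tau$ and $y$ range in compact subsets of $(0,T)$ and $\R^d$. By Lemma \ref{lem:coef}(ii) and Theorem \ref{thm:nec},
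\[
|\HH'(s,X(s),y)-\HH'(s,X(\tau),y)|\le C\|X(s)-X(\tau)\|_2\le C|s-\tau|^{1/2}.
\]
Next consider $\HH'(s,X(\tau),y)-\HH'(\tau,X(\tau),y)$. The terms containing $Z_1,Z_2,Z_6$ are $O(|s-\tau|^{1/2})$ by Theorem \ref{thm:adj}. The functions $Z_3,Z_4,Z_5,\Theta$ are paired with functions bounded in $\Lambda$, by Lemma \ref{lem:coef}(iii). Their terms are therefore $O(|s-\tau|)$ by Lemma \ref{lem:tr}(iii). This proves the claim for $\Phi_1$. The same two estimates apply to $\Phi_2$, since $\partial_*X_3$ satisfies the hypothesis of Lemma \ref{lem:tr}(iii) by part (ii) of that lemma. The claim holds equally for $\hat\Phi_1$ and $\hat\Phi_2$.

\emph{Step 3: the proliferative cells agree.} By \eqref{same}, Lemma \ref{lem:rough} applies to every first derivative of $\hat\Phi_1-\Phi_1$ along $E$. Hence, for each $\tau\in(0,T)$, the function $\zeta\mapsto(\hat\Phi_1-\Phi_1)(\tau,b(\tau)+\zeta)$ is constant on $E$. Since $\lambda_1>0$, \eqref{A5} gives
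\[
\int_0^1\rho^2(\hat p^2-p^2)(\rho,\tau)\,e^{2\theta_3(\rho)\cdot\zeta}\,d\rho\ \in\ \EE(\Sigma').
\]
Let $L\subset O$ be compact. By \eqref{N1}, the set $2\theta_3(L)$ is disjoint from $\Sigma'$, and its preimage under $2\theta_3$ is $L$. Lemma \ref{lem:freq} gives $\int_L\rho^2(\hat p^2-p^2)\,d\rho=0$. As $L$ is arbitrary and both densities are positive, $\hat p=p$. Equivalently, $\hat X_3=X_3$.

\emph{Step 4: the transfer terms agree.} By \eqref{state}, $\Phi_2(\tau,b(\tau))=\frac d{d\tau}\ip\psi{X_3(\tau)}$ almost everywhere. By Step 3, Lemma \ref{lem:rough} applies to $\hat\Phi_2-\Phi_2$. Since $\psi$ is arbitrary, for all $\tau\in(0,T)$ and $y\in b(\tau)+E$ we have, in $H$,
\begin{equation}\label{A6}
F_3(\hat X(\tau),y)-F_3(X(\tau),y)=\big(\nu(\hat X(\tau),y)-\nu(X(\tau),y)\big)\,\partial_*X_3(\tau).
\end{equation}
Put $y=b(\tau)+\zeta$, and pair \eqref{A6} with the indicator of a compact set $L\subset O$. The terms $\frac12|h^3|^2X_3$ cancel. The terms with $M_{33}$ are multiples of $e^{2\theta_6\cdot\zeta}$, and $0\in\Gamma$. By Step 1, every term except the one with $M_{34}=K_P(c)$ therefore belongs to $\EE(2\theta_6+\Gamma)$. So this term does too:
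\[
\int_L\rho^2e^{-h^3\cdot b(\tau)}\,\delta\big(\eta^2K_P(c)q\big)\,e^{(2\theta_6+\theta_4-\theta_3)\cdot\zeta}\,d\rho\ \in\ \EE(2\theta_6+\Gamma).
\]
By \eqref{N2}, the image of $L$ under $2\theta_6+\theta_4-\theta_3$ is disjoint from $2\theta_6+\Gamma$. Lemma \ref{lem:freq} shows that the integral vanishes at $\zeta=0$. As $L$ is arbitrary,
\begin{equation}\label{A7}
\hat\eta^2K_P(\hat c)\,\hat q=\eta^2K_P(c)\,q .
\end{equation}

\emph{Step 5: the states agree.} Put $\omega(\tau)=\|\delta X_4(\tau)\|_\infty+\|\delta X_5(\tau)\|_\infty+|\delta X_6(\tau)|$. The values of $c$ and $\hat c$ lie in a compact subinterval of $I_c$, on which $|K_P'|$ is bounded below. Since $\hat\eta^2\hat q$ is also bounded below, \eqref{A7} gives $\|\delta c\|_\infty\le C\omega$. The function $\gamma$ does not depend on $w$, so $\|\delta\gamma\|_\infty+\|\delta\nu\|_\infty\le C\omega$.

Now \eqref{A6} at $y=b(\tau)$, together with \eqref{A7}, reads
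\[
X_3\,\delta\big(\eta^2G_1(w)\big)=X_3\,\delta\big(\eta^2(K_B-K_Q-K_A)(c)\big)-X_3\,(\varphi_3'\,\delta v+\delta\gamma)-\delta\nu\,\partial_*X_3 .
\]
The right side is bounded by $C\omega$. The functions $X_3$ and $\eta$ are bounded below, and so is $|G_1'|$ on compact subintervals of $I_w$. Hence $\|\delta w\|_\infty\le C\omega$. Finally, \eqref{A1}, Lemma \ref{lem:tr}(i) and the equation for $X_6$ give
\[
\|\delta X(\tau)\|_\infty\le C\omega(\tau)\le C\int_0^\tau\|\delta X(s)\|_\infty\,ds .
\]
By Gronwall's inequality, $\hat X=X$.

\emph{Step 6: the controls agree.} By \eqref{A2}, $W_j\equiv0$ for $j=1,2$. Take the coefficient of $\mathsf s_n$ in $W_j$ and differentiate in time. For almost every $\tau$ and all $n$,
\[
\sqrt2\,(-1)^{n+1}D_jn\pi\,\delta u_{j+2}(\tau)+\ip{e^{-\varphi_j}\delta u_j(\tau)}{\mathsf s_n}=0 .
\]
The second term tends to zero as $n\to\infty$, which forces $\delta u_{j+2}(\tau)=0$. Then all the coefficients of $e^{-\varphi_j}\delta u_j(\tau)$ vanish. Thus $\hat U=U$.
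\end{proof}

\begin{thebibliography}{99}

\bibitem{Zhao} Zhao, J. A parabolic-hyperbolic free boundary problem modeling tumor growth with drug application. Electron. J. Differ. Equ. 2010;2010:1--18.

\bibitem{EE} Esmaili, S., Eslahchi, M.R. Optimal control for a parabolic-hyperbolic free boundary problem modeling the growth of tumor with drug application. J. Optim. Theory Appl. 2017;173:1013--1041.

\bibitem{EET} Esmaili, S., Eslahchi, M.R., Torres, D.F.M. Optimal control for a nonlinear stochastic PDE model of cancer growth. Optimization, doi:10.1080/02331934.2023.2232141; arXiv:2307.09574.

\bibitem{ORS} Orrieri, C., Rocca, E., Scarpa, L. Optimal control of stochastic phase-field models related to tumor growth. ESAIM Control Optim. Calc. Var. 2020;26:104.

\bibitem{CRS} Colli, P., Rocca, E., Sprekels, J. Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential. arXiv:2603.14960.

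\bibitem{Pighin} Pighin, D. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.

\bibitem{CH} Christof, C., Hafemeyer, D. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.

\bibitem{ED} El Mezegueldy, R., Dardour, Z. Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098.

\bibitem{BN} Bressan, A., Nguyen, K.T. Generic properties of first order mean field games. arXiv:2210.14643.

\bibitem{BMN} Bressan, A., Mazzola, M., Nguyen, K.T. Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572.

\bibitem{DB} Davis, M.H.A., Burstein, G. A deterministic approach to stochastic optimal control with application to anticipative control. Stochastics Stochastics Rep. 1992;40:203--256.

\bibitem{DFG} Diehl, J., Friz, P., Gassiat, P. Stochastic control with rough paths. arXiv:1303.7160.

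\bibitem{HZ} Horst, U., Zhang, H. Pontryagin maximum principle for rough stochastic systems and pathwise stochastic control. arXiv:2503.22959.

\bibitem{Cox} Cox, G. Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415.

\bibitem{KP} Kim, J., Pollard, D. Cube root asymptotics. Ann. Statist. 1990;18:191--219.

\bibitem{EKMS} E, W., Khanin, K., Mazel, A., Sinai, Ya. Invariant measures for Burgers equation with stochastic forcing. Ann. of Math. 2000;151:877--960.

\bibitem{AAC} Alberti, G., Ambrosio, L., Cannarsa, P. On the singularities of convex functions. Manuscripta Math. 1992;76:421--435.

\bibitem{Norris} Norris, J. Simplified Malliavin calculus. In: S\'eminaire de Probabilit\'es XX. Lecture Notes in Math. 1204. Berlin: Springer; 1986:101--130.

\bibitem{HM} Hairer, M., Mattingly, J.C. A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. arXiv:0808.1361.

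\bibitem{HP} Hairer, M., Pillai, N.S. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. arXiv:1104.5218.

\bibitem{FS} Friz, P., Shekhar, A. Doob--Meyer for rough paths. arXiv:1205.2505.

\bibitem{LSU} Lady\v zenskaja, O.A., Solonnikov, V.A., Ural'ceva, N.N. Linear and Quasi-Linear Equations of Parabolic Type. Providence: American Mathematical Society; 1968.

\bibitem{Doss} Doss, H. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. Ann. Inst. H. Poincar\'e B 1977;13:99--125.

\bibitem{Suss} Sussmann, H.J. On the gap between deterministic and stochastic ordinary differential equations. Ann. Probab. 1978;6:19--41.

\bibitem{Kechris} Kechris, A.S. Classical Descriptive Set Theory. New York: Springer; 1995.

\end{thebibliography}
\end{document}
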